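# A Square-Root Law for the Accuracy of Augmented Naive Bayes on XOR

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Naive Bayes with at most $m-2$ parents per attribute cannot represent an $m$-XOR. This guarantees only one error among $2^m$ examples. We determine the order of the best possible advantage over guessing. With $m$ attributes and at most $k\le m^{1-\delta}$ parents each, the best accuracy on the $m$-XOR is $1/2+\Theta_\delta(\sqrt{(k+1)/m})$. The upper bound also covers XORs contained in nominal functions of polynomially many attributes. It improves by a factor $\sqrt{k+1}$ the bound known from polynomial threshold functions. We also show that the law fails for sublinear $k=m^{1-o(1)}$, and we find the exact optimum for Tree Augmented Naive Bayes.

## 1. Introduction

A classifier assigns a label, $+$ or $-$, to an example $(a_1,\dots,a_n)$, where $a_i$ is the value of an attribute $A_i$. We consider nominal attributes, which have finitely many values. An Augmented Naive Bayes (ANB) consists of a directed acyclic graph on the attributes, a class node pointing to all of them, and conditional probability tables. It outputs $+$ exactly when

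$$\Pr(+)\prod_{i=1}^n \Pr(a_i\mid pa_i,+)\ \ge\ \Pr(-)\prod_{i=1}^n \Pr(a_i\mid pa_i,-), \tag{1}$$

where $pa_i$ lists the values of the parents of $A_i$. We write $k$ for a bound on the number of parents, not counting the class node. Naive Bayes has $k=0$, and Tree Augmented Naive Bayes (TAN; Friedman et al., 1997) has $k=1$.

Zhang and Ling (2001) measured the difficulty of a target by the largest XOR it contains. Their main theorem says that an ANB on $m$ attributes with $k\le m-2$ cannot represent an $m$-XOR. They conjectured the same for any number of attributes, and Ling and Zhang (2002) proved it. Jaeger (2003) and Varando et al. (2015) described such classifiers as signs of polynomials. Varando et al. (2018) extended the XOR obstruction to Markov networks.

These results concern exact representation. For approximation, the best general bound we know uses only the fact that (1) is the sign of a polynomial of degree $k+1$. A theorem of Aspnes et al. (1994) then limits the accuracy on an $m$-XOR to $1/2+O((k+1)/\sqrt m)$. The recent proof of the asymptotic conjecture of Gotsman and Linial (1994) by OpenAI (2026) gives the corresponding bound $8(k+1)\sqrt m$ on average sensitivity. Both bounds have the right order for general polynomials, and both are vacuous once $k$ exceeds $\sqrt m$. Kim et al. (2017) obtained bounds that use graph structure, for quadratic polynomials.

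This paper shows that an ANB is much weaker than its degree suggests. Let $\mathrm{acc}(m,k)$ be the best accuracy on the $m$-XOR of an ANB on $m$ attributes with at most $k$ parents each. Our main result is that, for each fixed $\delta>0$,

$$\mathrm{acc}(m,k)=\frac12+\Theta_\delta\left(\sqrt{\frac{k+1}{m}}\right)\qquad\text{for } 0\le k\le m^{1-\delta}.$$

The upper bound assumes nothing further about the graph or the tables, and the same proof bounds the average sensitivity by $O_\delta(\sqrt{(k+1)m})$. For larger $k$, the accuracy still tends to $1/2$ when $k=o(m/\ln m)$. It tends to $3/4$ when $k\le m-2$ grows faster than $m\ln\ln m/\ln m$.

Section 2.1 sets up the measures, and Section 2.2 treats Naive Bayes and TAN. Section 2.3 proves the central estimate, on polynomials with few monomials. Section 2.4 applies it to general ANB, and Section 2.5 shows how far the bounds can be reached. Section 3 lists what remains open.

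## 2. Accuracy of Augmented Naive Bayes

### 2.1 Measures of Accuracy and Complexity

**Definition 1** *An $m$-cube is the set of examples obtained by choosing two values for each of $m$ attributes and one value for every other attribute. We identify it with $\{-1,1\}^m$ and put $\chi(x)=\prod_i x_i$. A nominal function contains an $m$-XOR if it equals $\chi$ or $-\chi$ on some $m$-cube. The accuracy of a classifier on this XOR is the fraction of the cube that it labels correctly.*

The *family* of an attribute consists of the attribute and its parents. We set $\operatorname{sgn}0=+1$. The next lemma is standard for positive tables (Varando et al., 2015).

**Lemma 1** *On any $m$-cube, an ANB outputs $\operatorname{sgn}P$, where the score $P$ is a sum of $n$ real functions, each depending only on the coordinates in one family.*

**Proof:** Replace zero factors on the left of (1) by $\varepsilon$, and those on the right by $\varepsilon^{n+2}$. For small $\varepsilon>0$ no comparison changes. In particular, if both sides vanished, the left is now $\Omega(\varepsilon^{n+1})$ and the right is at most $\varepsilon^{n+2}$. Take logarithms and absorb the prior into one of the terms. □

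Points of a cube are drawn uniformly, and functions on it are written as multilinear polynomials.

**Definition 2** *For $P:\{-1,1\}^s\to\mathbb R$, let $\mathrm{cor}(P)=|\mathbb E[\chi\operatorname{sgn}P]|$. Let $\mathrm{sen}(P)$ be the probability that flipping one random coordinate of a random point changes $\operatorname{sgn}P$.*

The accuracy of $\operatorname{sgn}P$ on an XOR is at most $(1+\mathrm{cor}(P))/2$. The second measure is the average sensitivity divided by $s$, and it applies to every target $f$: by a union bound, $\operatorname{sgn}P$ has error at least $(\mathrm{sen}(f)-\mathrm{sen}(P))/2$.

Let $\iota$ stand for either measure. Our general upper bounds use four of its properties.

- **(R1)** Keep a uniformly random set of variables of a prescribed positive size, and fix the others at random. The restriction $P_\rho$ satisfies $\iota(P)\le\mathbb E\,\iota(P_\rho)$.
- **(R2)** If $P_\rho$ is the restriction at the leaf reached by a random point in a decision tree of depth $\ell<s$, then $\iota(P)\le \ell/s+\mathbb E\,\iota(P_\rho)$.
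- **(R3)** $\iota(P)$ is at most twice the probability of the rarer value of $\operatorname{sgn}P$.
- **(R4)** If $\deg P\le d$, then $\iota(P)\le 8d/\sqrt s$.

The first three follow from the definitions by conditioning and the triangle inequality. For sen, (R4) is the main theorem of the preprint OpenAI (2026). Our results on XOR do not depend on that preprint, because for cor we have the bound of Aspnes et al. (1994):

$$\text{if } 2j+\deg P<s,\text{ then }\operatorname{sgn}P\text{ differs from each of }\pm\chi\text{ on at least }\sum_{i\le j}\binom si\text{ points.} \tag{2}$$

Their argument is short. Add a small constant so that $P$ has no zeros. With fewer errors, some nonzero $g$ of degree at most $j$ vanishes on all of them. Then $\mathbb E[\chi Pg^2]\ne0$, although $\deg(Pg^2)<s$, a contradiction. By (2), $\mathrm{cor}(P)$ is at most the mass of $d+1$ layers of the cube, and hence at most $(d+1)/\sqrt s$. Constants have $\mathrm{cor}=0$, so (R4) follows.

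### 2.2 Naive Bayes and Tree Augmented Naive Bayes

A graph has *no V-structures* if the parents of each attribute are pairwise adjacent. This includes Naive Bayes and TAN. For such graphs, a colouring argument like that of Kim et al. (2017) gives an exact answer. Put

$$\beta(r)=\frac12+2^{-r}\binom{r-1}{\lfloor (r-1)/2\rfloor}=\frac12+\frac{1+o(1)}{\sqrt{2\pi r}}.$$

**Theorem 1** *Let $r=\lceil m/(k+1)\rceil$. An ANB with no V-structures and at most $k$ parents per attribute has accuracy at most $\beta(r)$ on every $m$-XOR. Some such ANB on $m$ binary attributes attains this value.*

**Proof:** Colour the attributes greedily with $k+1$ colours in topological order. Each family is a clique, so its members have different colours. Some $r$ coordinates of the cube share a colour, and every setting of the other coordinates leaves an affine score on these $r$. For even $r$, (2) with $j=r/2-1$ bounds its accuracy by $\beta(r)$. For odd $r\ge3$, fix one more coordinate and use $\beta(r-1)=\beta(r)$. The case $r=1$ is trivial.

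For equality we use a majority of block parities, a standard way to approximate XOR. Divide the attributes into $r$ blocks of size at most $k+1$, and put a complete acyclic graph on each. Let $y_b$ be the product of block $b$. In each block, make all nodes but the last uniform, and let the last make $y_b$ equal to the class with probability $e/(1+e)$. The score is $\sum_b y_b$ plus a constant determined by the prior.

Choose the prior, avoiding ties, so that the output is $+$ when at most $a=\lfloor(r-1)/2\rfloor$ of the $y_b$ are negative. Since $\sum_{j\le a}(-1)^j\binom rj=(-1)^a\binom{r-1}a$, this classifier or the one with the classes exchanged has accuracy $\beta(r)$. □

Thus the best TAN has accuracy exactly $\beta(\lceil m/2\rceil)$. In a general ANB, the members of a family need not be adjacent, and this proof fails.

### 2.3 Scores with Few Monomials

We write $P=\sum_\alpha c_\alpha x^\alpha$, identifying a monomial with its set $\alpha$ of variables. Put $\|P\|^2=\sum_\alpha c_\alpha^2$ and $I_i(P)=\|\partial_iP\|^2$. Call $P$ *$\tau$-regular* if $I_i(P)\le\tau\|P\|^2$ for all $i$. If $\deg P\le D$ and the inputs are independent signs or standard Gaussians, in any mixture, then

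$$\mathbb EP^2=\|P\|^2,\qquad \sum_iI_i(P)\le D\|P\|^2,\qquad \mathbb EP^4\le9^D\|P\|^4. \tag{3}$$

The last inequality is Bonami's (O'Donnell, 2014, Section 9.1). The letter $X$ denotes a standard Gaussian vector.

In this subsection $\lambda\ge1$ is fixed, $t$ is sufficiently large in terms of $\lambda$, and $1\le D\le10^{-4}\ln t$. In particular, $100^D\le t^{0.001}$.

**Definition 3** *A multilinear polynomial is sparse if its degree is at most $D$ and its monomials have at most $t^\lambda$ distinct subsets in total.*

Substitutions $x_i\mapsto a_i+b_ix_i$ preserve sparsity. We will improve (R4) from $D/\sqrt t$ to $\sqrt{D/t}$ for sparse polynomials.

The outline follows Kane (2014): regularize, pass to Gaussians, and bound restrictions by how far they are from constant. The new ingredient is Lemma 4, which replaces the factor $9^D$ in (3) by a constant. We begin with a logarithm-free analogue of Kane's Proposition 17. Let $\nu(g)=\operatorname{Var}(g)/\|g\|^2$, with $\nu(0)=0$.

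**Lemma 2** *For each $d\ge1$ there is $B_d$ such that $\iota(g)\le B_d\,\nu(g)/\sqrt s$ for every $g$ of degree at most $d$ in $s\ge1$ variables.*

**Proof:** Set $L=162d^2$, $\nu_0=d/(64\cdot9^dL)$ and $B_d=\max(8d/\nu_0,4\sqrt L)$. We use induction on $s$. If $\nu=\nu(g)\ge\nu_0$, apply (R4). The case $g=0$ is trivial. Otherwise scale so that $|\mathbb Eg|=1$, which gives $\operatorname{Var}g\le2\nu$. If $s\le L$, then (R3) and Chebyshev's inequality give $\iota(g)\le4\nu$, which suffices.

If $s>L$, keep $\lfloor s/L\rfloor\ge s/(2L)$ random variables. A monomial meets them with probability at most $d/L$, so $\mathbb E\operatorname{Var}(g_\rho)\le2d\nu/L$. By the inequalities of Markov and Jensen and by (3), the mean of $g_\rho$ differs from $\mathbb Eg$ by more than $1/2$ with probability at most $16\cdot9^d(2\nu)^2\le d\nu/L$. Outside this event, $\nu(g_\rho)\le4\operatorname{Var}(g_\rho)$. Hence $\mathbb E\nu(g_\rho)\le9d\nu/L$. By (R1) and induction,

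$$\iota(g)\le B_d\,\frac{9d\nu}L\sqrt{\frac{2L}s}=\frac{B_d\,\nu}{\sqrt s}.\qquad\square$$

Next we need a regularity lemma in the style of Diakonikolas et al. (2010) that works at logarithmic degree.

**Lemma 3** *If $P$ has $t$ variables and degree at most $D$, there is a decision tree of depth at most $\sqrt t$ whose leaf restriction is $t^{-0.4}$-regular with probability at least $1-1/t$.*

**Proof:** We may assume $P\neq0$. Let $\tau=t^{-0.4}$ and $W(P)=\sum_\alpha2^{|\alpha|}c_\alpha^2$, so that $\|P\|^2\le W(P)\le2^D\|P\|^2$. While the current polynomial $Q$ is not $\tau$-regular, query a variable with $I_i(Q)>\tau\|Q\|^2$. The query lowers $W$ in expectation by $W(\partial_iQ)\ge\tau2^{-D}W(Q)$.

A round consists of at most $\ell=\lceil2^D(D+1)/\tau\rceil$ such queries. Let $\mathcal E$ be the event that all $\ell$ are made. Then

$$\mathbb E[P^2\mathbf 1_{\mathcal E}]\le\mathbb E[W(P_\rho)\mathbf 1_{\mathcal E}]\le(1-\tau2^{-D})^\ell\,W(P)\le\|P\|^2/2.$$

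By Cauchy–Schwarz and (3), the complement of $\mathcal E$ has probability at least $9^{-D}/4$. On that complement the round ends at a regular polynomial. Run $\lceil4\cdot9^D\ln t\rceil$ rounds. The failure probability is at most $1/t$, and the depth is $O(100^Dt^{0.4}\ln t)$, which is below $\sqrt t$. □

The idea of the next lemma is the following. Draw a monomial with probability $c_\alpha^2$. Sparsity says that it carries $O(\log t)$ bits of information, and regularity says that each nonempty part of it carries $\Omega(\log t)$ bits. So it has only boundedly many nearly independent parts.

**Lemma 4** *There is $K=K(\lambda)$ such that $\mathbb EQ(X)^4\le K\|Q\|^4$ for every sparse, $t^{-0.1}$-regular $Q$.*

**Proof:** Assume $\|Q\|=1$. Gaussian mixed moments are nonnegative, so we may also assume $c_\alpha\ge0$. For subsets $S$ of monomials, define

$$\mu(S)=\sum_{\alpha\supseteq S}c_\alpha^2,\qquad h(S)=-\log_t\mu(S).$$

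Then $h$ is nondecreasing, $h(\emptyset)=0$ and $h(\{i\})\ge1/10$. Also $\sum_{S\supseteq J}\mu(S)\le2^D\mu(J)$ for every $J$. Put $\xi=1/140$.

*Step 1: most monomials are typical.* Call $\alpha$ *typical* if $c_\alpha^2\ge t^{-\lambda-1}$ and

$$h(S\cup T)+h(S\cap T)\le h(S)+h(T)+\xi\quad\text{for all }S,T\subseteq\alpha. \tag{4}$$

We have

$$\sum_\alpha c_\alpha^2\sum_{S,T\subseteq\alpha}\frac{\mu(S)\mu(T)}{\mu(S\cup T)\mu(S\cap T)}\le\sum_{S,T}\frac{\mu(S)\mu(T)}{\mu(S\cap T)}\le\sum_J\frac{(2^D\mu(J))^2}{\mu(J)}\le8^D.$$

By sparsity and Markov's inequality, the atypical monomials have total weight $\sum c_\alpha^2\le 1/t+8^Dt^{-\xi}\le2\cdot8^Dt^{-\xi}$.

*Step 2: a typical monomial has few splittings.* Say that $S\subseteq\alpha$ *splits* $\alpha$ if $h(S)+h(\alpha\setminus S)\le h(\alpha)+\xi$. Suppose that $S$ splits a typical $\alpha$, and let $T=\alpha\setminus S$. For $S_0\subseteq S$ and $T_0\subseteq T$, add the instances of (4) for the pairs $(S,S_0\cup T)$ and $(T,S_0\cup T_0)$. Together with the splitting inequality, this gives

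$$h(S_0\cup T_0)\ge h(S_0)+h(T_0)-3\xi. \tag{5}$$

Build $J\subseteq\alpha$ from the empty set, adding an element as long as some element raises $h(J)$ by at least $1/20$. Since $h(\alpha)\le\lambda+1$, we end with $|J|\le20(\lambda+1)$.

We claim that a splitting set is determined by its intersection with $J$. Suppose that $S$ and $S'$ both split $\alpha$, that $S\cap J=S'\cap J=J_1$, and that $i\in S\setminus S'$. Then $i\notin J$. Put $J_2=J\setminus J_1$. Applying (5) for $S$, then (5) for $S'$, and then (4), we get

$$\begin{aligned}h(J\cup\{i\})&\ge h(J_1\cup\{i\})+h(J_2)-3\xi\\&\ge h(J_1)+h(\{i\})+h(J_2)-6\xi\\&\ge h(J)+1/10-7\xi=h(J)+1/20.\end{aligned}$$

This contradicts the construction of $J$. So at most $L=2^{20(\lambda+1)}$ sets split $\alpha$.

*Step 3: non-splittings have small operator norm.* Let $M(S,T)=c_{S\cup T}$ if $S$ and $T$ are disjoint, their union is a monomial, and $S$ does not split it. Otherwise let $M(S,T)=0$. The matrix $M$ is symmetric and nonnegative. Its nonzero entries satisfy $\mu(S)\mu(T)<t^{-\xi}\mu(S\cup T)$. As $c_\alpha\le\sqrt{\mu(\alpha)}$,

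$$\sum_TM(S,T)\sqrt{\mu(T)}\le\frac{t^{-\xi/2}}{\sqrt{\mu(S)}}\sum_{\alpha\supseteq S}\mu(\alpha)\le2^Dt^{-\xi/2}\sqrt{\mu(S)}.$$

Schur's test gives $\|M\|_{\rm op}\le2^Dt^{-\xi/2}$.

*Step 4: the fourth moment.* We expand $\mathbb EQ(X)^4$ and bound it through contractions, as is usual for Gaussian polynomials (Nualart & Peccati, 2005). A quadruple of monomials contributes only if each variable lies in zero, two or four of them. The quadruples in which some variable lies in all four contribute at most

$$\sum_i3\,\mathbb E(\partial_iQ(X))^4\le3\cdot9^DD\,t^{-0.1}=o(1).$$

Every other contributing quadruple is described by six disjoint sets $S_{ab}$, the variables shared by monomials $a$ and $b$. Let $V(S,S',S'')=c_{S\cup S'\cup S''}$ for disjoint arguments, and $0$ otherwise. These quadruples contribute at most $\Gamma(V,V,V,V)$, where

$$\Gamma(V_1,\dots,V_4)=\sum V_1(S_{12},S_{13},S_{14})\,V_2(S_{12},S_{23},S_{24})\,V_3(S_{13},S_{23},S_{34})\,V_4(S_{14},S_{24},S_{34}).$$

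Sum first over $S_{12}$ and $S_{34}$, and apply Cauchy–Schwarz to the other four indices. This gives

$$\Gamma\le\|V_1\|_{\rm op}\|V_2\|_F\|V_3\|_F\|V_4\|_F, \tag{6}$$

where $\|\cdot\|_F$ is the Euclidean norm of the entries, and $V_1$ is viewed as a matrix with rows indexed by its first argument. By symmetry, any argument of any factor may play this role. Also $\|\cdot\|_{\rm op}\le\|\cdot\|_F$ and $\|V\|_F^2\le3^D$.

Let $V^0$ keep the entries of $V$ whose union is typical and is split by all three arguments. Step 2 gives $\|V^0\|_F^2\le L^2$, so $\Gamma(V^0,V^0,V^0,V^0)\le L^4$. Each remaining entry of $V$ lies in one of four arrays:

- The array of entries with atypical union has $\|\cdot\|_F^2\le2\cdot24^Dt^{-\xi}$, by Step 1.
- For each of the three arguments, take the entries where that argument does not split the union. With that argument indexing rows, this array is $M$ with each column repeated at most $2^D$ times. Its operator norm is at most $2^{3D/2}t^{-\xi/2}$.

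There are four factors and four arrays. By (6), the remaining terms total at most $16\cdot100^Dt^{-\xi/2}=o(1)$. Hence $K=L^4+1$ suffices. □

The inequality of Carbery and Wright (2001) bounds $\Pr[|P(X)|\le\varepsilon\|P\|]$ by $O(D\varepsilon^{1/D})$, which is too weak here. Lemma 4 yields an exponent independent of $D$. The argument is of the kind used for reverse Hölder inequalities for continuous martingales (Kazamaki, 1994).

**Lemma 5** *There is $\sigma=\sigma(\lambda)>0$ with the following property. If $P$ is sparse and $t^{-0.4}$-regular with $\|P\|=1$, then $\Pr[|P(X)|\le\varepsilon]=O_\lambda(\varepsilon^\sigma+t^{-\sigma})$ for $0<\varepsilon\le1$.*

**Proof:** Let $(B_a)_{0\le a\le1}$ be standard Brownian motion with filtration $\mathcal F_a$. The polynomial $P_a(y)=P(B_a+\sqrt{1-a}\,y)$ is sparse. The process

$$Z_a=\|P_a\|^2=\mathbb E[P(B_1)^2\mid\mathcal F_a]$$

is a continuous martingale starting at $1$. Moreover $I_i(P_a)\le N_i(a):=\mathbb E[(\partial_iP(B_1))^2\mid\mathcal F_a]$. By Doob's inequality and (3), the probability that some $N_i$ ever exceeds $t^{-0.15}$ is at most

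$$t^{0.3}\,9^D\sum_iI_i(P)^2\le t^{-0.09}.$$

Let $T_j$ be the first time at which $Z_a=2^{-j}$, or $\infty$ if there is none. Let $G_j$ be the event that $T_j\le1$ and no $N_i$ has exceeded $t^{-0.15}$ by time $T_j$. Suppose $2^{-j}\ge t^{-0.05}$. On $G_j$ the polynomial $P_{T_j}$ is $t^{-0.1}$-regular, so Lemma 4 gives $\mathbb E[Z_1^2\mid\mathcal F_{T_j}]\le K4^{-j}$. On the same event, optional stopping gives

$$\mathbb E[Z_1\mathbf 1_{T_{j+1}=\infty}\mid\mathcal F_{T_j}]\ge2^{-j}-2^{-j-1}.$$

By Cauchy–Schwarz, $T_{j+1}=\infty$ has conditional probability at least $1/(4K)$. Since $G_{j+1}\subseteq G_j$, it follows for all such $j$ that

$$\Pr[P(X)^2\le2^{-j}]\le\Pr[G_j]+t^{-0.09}\le\left(1-\frac1{4K}\right)^j+t^{-0.09}.$$

Take the largest $j$ with $2^{-j}\ge\max(\varepsilon^2,t^{-0.05})$. □

Put $\varphi(a,b)=(a-b)^2/(a^2+b^2)\in[0,2]$, with $\varphi(0,0)=0$. The factor $\sqrt D$ appears in the next lemma.

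**Lemma 6** *There is $\gamma=\gamma(\lambda)\in(0,1/2]$ with the following property. Let $P$ be as in Lemma 5. Let $x$ be uniform on the cube, and obtain $y$ by resampling each coordinate independently with probability $p$. Then*

$$\mathbb E\,\varphi(P(x),P(y))=O_\lambda\big(\sqrt{Dp}+t^{-\gamma/2}\big).$$

**Proof:** First take standard Gaussian vectors $X,Y$ with coordinatewise correlation $1-p$. Put $\eta=\sqrt D\arccos(1-p)=O(\sqrt{Dp})$. We may assume $\eta\le1$, since $\varphi\le2$. With $X'$ an independent copy of $X$, define the entire function

$$H(z)=P\big(X\cos(z/\sqrt D)+X'\sin(z/\sqrt D)\big).$$

For real $u$, the pair $(H(u),H(u+\eta))$ has the law of $(P(X),P(Y))$. For complex $z$, orthogonality of the monomials gives

$$\mathbb E|H(z)|^2=\sum_\alpha c_\alpha^2\cosh\big(2\operatorname{Im}z/\sqrt D\big)^{|\alpha|}\le e^{2(\operatorname{Im}z)^2}.$$

Since $|H|^2$ is subharmonic, $H^*=\max_{|z|\le8}|H(z)|$ satisfies $\mathbb E(H^*)^2=O(1)$.

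Discard the event $|H(0)|\le1/t$, which has probability $O_\lambda(t^{-\sigma})$. Put $\Lambda=2+\ln(H^*/|H(0)|)$. Lemma 5 gives

$$\mathbb E\big[\Lambda^3\mathbf 1_{|H(0)|>1/t}\big]=O_\lambda\Big(1+\int_0^{\ln t}v^2(e^{-\sigma v}+t^{-\sigma})\,dv\Big)=O_\lambda(1).$$

By Jensen's formula, $H$ has $O(\Lambda)$ zeros $\zeta$ in $|z|\le4$. By Landau's lemma (Titchmarsh, 1986, Section 3.9, Lemma $\alpha$),

$$\frac{H'(z)}{H(z)}=\sum_\zeta\frac1{z-\zeta}+O(\Lambda)\qquad\text{for }|z|\le2.$$

For $u\in[0,1]$, let $\Delta(u)$ be the smaller of $1$ and the distance from $u$ to these zeros. If $\Delta(u)\ge2\eta$, then $H$ has no zero on $[u,u+\eta]$, and $|H'/H|=O(\Lambda/\Delta(u))$ there. For $a,b$ of equal sign, $\varphi(a,b)\le\ln^2(a/b)$. So in all cases

$$\varphi(H(u),H(u+\eta))=O\big(\Lambda^2\min(1,\eta^2/\Delta(u)^2)\big).$$

The minimum is at most $\eta^2+\sum_\zeta\min(1,\eta^2/|u-\zeta|^2)$, whose integral over $[0,1]$ is $O(\Lambda\eta)$. Integrating in $u$ and taking expectations, we obtain

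$$\mathbb E\,\varphi(P(X),P(Y))=O_\lambda(\eta+t^{-\sigma}). \tag{7}$$

We return to the cube by the replacement method of Mossel et al. (2010). Let $\varepsilon=t^{-0.05}$ and

$$\psi(a,b)=\frac{(a-b)^2+2\varepsilon^2}{a^2+b^2+\varepsilon^2},\qquad\text{so that}\qquad\varphi\le\psi\le\varphi+\frac{2\varepsilon^2}{a^2+\varepsilon^2}.$$

The third derivatives of $\psi$ are $O(\varepsilon^{-3})$. Replace the pairs $(x_i,y_i)$ by $(X_i,Y_i)$ one at a time. These pairs have the same first and second moments, and $P$ is affine in each variable. By Taylor's theorem and (3), step $i$ changes $\mathbb E\psi$ by $O(\varepsilon^{-3}9^DI_i(P)^{3/2})$. The total change is $O(t^{0.15}9^DD\,t^{-0.2})=O(t^{-0.04})$.

Finally, Lemma 5 gives

$$\mathbb E\frac{\varepsilon^2}{P(X)^2+\varepsilon^2}\le\varepsilon+\Pr[|P(X)|\le\sqrt\varepsilon]=O_\lambda(t^{-0.05}+t^{-\sigma/40}).$$

Together with (7), this proves the lemma with $\gamma=\min(0.08,\sigma/20)$. □

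**Theorem 2** *Every sparse polynomial $P$ in $t$ variables satisfies $\iota(P)=O_\lambda(\sqrt{D/t})$.*

**Proof:** By Lemma 3 and (R2), at an additive cost of $t^{-1/2}+t^{-1}$ we may assume that $P$ is $t^{-0.4}$-regular and has at least $t/2$ variables. If $P=0$ we are done. Otherwise scale to $\|P\|=1$.

Keep each variable independently with probability $p=t^{-\gamma}$, and fix the others at random. Let $d=\lceil(\lambda+1)/\gamma\rceil$, which depends only on $\lambda$. The restriction $g=P_\rho$ has degree above $d$ with probability at most $t^\lambda p^{d+1}\le1/t$. By Chernoff's bound, it has fewer than $pt/4$ variables with probability at most $1/t$.

Suppose that $\deg g\le d$. For independent inputs $x,y$ of $g$, put $R=g(x)-g(y)$. Hölder's inequality and (3) give $\mathbb ER^2\le9^d(\mathbb E|R|)^2$. By Cauchy–Schwarz,

$$2\operatorname{Var}g=\mathbb ER^2\le9^d\cdot2\|g\|^2\;\mathbb E\varphi(g(x),g(y)).$$

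Thus $\nu(g)\le9^d\,\mathbb E\varphi(g(x),g(y))$. Averaged over $\rho$, the two completed inputs have the joint law in Lemma 6. Apply (R1) conditionally on the number of kept variables, and then Lemmas 2 and 6:

$$\iota(P)\le\frac2t+\frac{9^dB_d}{\sqrt{pt/4}}\;O_\lambda(\sqrt{Dp})=O_\lambda(\sqrt{D/t}).\qquad\square$$

### 2.4 Upper Bound for General Augmented Naive Bayes

We can now prove the main theorem. A score may have exponentially many monomials, but a suitable random restriction makes it sparse.

**Theorem 3** *Consider an ANB on $n$ nominal attributes, each with at most $k$ parents. Let $P$ be its score on an $m$-cube, and put $q=m/(k+1)$.*

*(a) If $n\le q^\lambda$, then $\mathrm{cor}(P)$ and $\mathrm{sen}(P)$ are $O_\lambda(q^{-1/2})$. In particular, the accuracy on any contained $m$-XOR is at most*

$$\frac12+O_\lambda\left(\sqrt{\frac{k+1}m}\right).$$

*(b) For all $n,m,k$, both measures are $O\big(\sqrt{\ln(2n)/q}\big)$.*

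**Proof:** We may assume that $q$ is large, in terms of $\lambda$ in part (a). Keep a uniformly random set of $t\le m$ coordinates. The probability that some family contains at least $D$ of them is at most

$$n\binom{k+1}D\left(\frac tm\right)^D\le n\left(\frac{et}{Dq}\right)^D. \tag{8}$$

(a) Choose $D=\lfloor10^{-4}\ln q\rfloor$ and $t=\lfloor\kappa Dq\rfloor$, where $\kappa=\exp(-1-2\cdot10^4(\lambda+1))$. If $t\le m$, then (8) is at most $1/q$. If $t>m$, then $k+1<D$; in this case keep every coordinate, and reset $t=m$ and $D=k+1$.

In both cases $t\ge q$, $D\le10^{-4}\ln t$ and $D/t=O_\lambda(1/q)$. Except with probability $1/q$, the restricted score is a sum of $n$ functions of at most $D$ variables each. Its monomials then have at most $n2^D\le t^{\lambda+1}$ subsets. Theorem 2 with $\lambda+1$, together with (R1), gives $\iota(P)=O_\lambda(q^{-1/2})$.

(b) Choose $D=\lceil2\ln(2n)\rceil$ and $t=\lfloor Dq/e^2\rfloor$. If $t\le m$, then (8) is at most $1/n\le1/q$. So (R1) and (R4) give $\iota(P)\le1/q+8D/\sqrt t=O(\sqrt{D/q})$. If $t>m$, then $k+1<D$, and (R4) gives $\iota(P)\le8(k+1)/\sqrt m\le8\sqrt{D/q}$. □

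The bound on sen extends the limitation beyond XOR. Under (a), the error on any target $f$ over the cube is at least $\mathrm{sen}(f)/2-O_\lambda(q^{-1/2})$.

For the largest values of $k$, we add a simple bound under exactly the hypotheses of Zhang and Ling's theorem. It applies the two-variable obstruction of Varando et al. (2018) to many squares at once.

**Theorem 4** *An ANB on $m$ attributes with at most $m-2$ parents each has accuracy at most $3/4$ on any $m$-XOR.*

**Proof:** Let $A_i$ have no children, and let $A_j$ be another attribute that is not a parent of $A_i$. No family contains both. So on each square in the directions $i,j$, the score has the same sum on the two diagonals. It cannot be nonnegative on one diagonal and negative on the other. Each square therefore contains an error, and these squares partition the cube. □

### 2.5 Reaching the Upper Bound

Theorem 1 already matches Theorem 3(a) up to a constant factor. It also matches Theorem 4 exactly when $m/3\le k+1\le m-1$, since $\beta(2)=\beta(3)=3/4$. For nearly linear $k$, V-structures allow much higher accuracy than Theorem 1 does. The construction uses a polynomial with roots at the middle layers, as in Aspnes et al. (1994), and realizes it with normalized probability tables.

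**Theorem 5** *Let $k\le m-2$, $q=m/(k+1)$ and $\omega=\ln m/(q\ln(2q))$. Then $\mathrm{acc}(m,k)\ge1/2+\Omega(\min(1,\sqrt\omega))$. If $\omega\to\infty$, then $\mathrm{acc}(m,k)\to3/4$.*

**Proof:** Let $d=\lfloor\ln m/(4\ln(14q))\rfloor$. If $d=0$ or $m$ is bounded, then $\omega=O(1/q)$ and Theorem 1 suffices. Otherwise $k+1\ge m^{3/4}$.

Reserve a set $R$ of $\lfloor(k+1)/2\rfloor$ binary attributes, with product $z$. Divide the others into as few blocks of size at most $\lfloor(k+1)/(2d)\rfloor$ as possible. The number $u$ of blocks satisfies $d\le u\le5dq$. Let $y_1,\dots,y_u$ be the block products, and let $w$ count the negative ones. With $w_1,\dots,w_d$ the even integers nearest $u/2$, put

$$F(y)=\prod_{j=1}^d(w-w_j).$$

Consider the classifier $\operatorname{sgn}(F+z/2)$. When $F=0$, the number $w$ is even and the output is $z=\chi$. When $F\ne0$, we have $|F|\ge1$, so the output ignores $z$ and is correct half the time. The accuracy is therefore $(1+\Pr[F=0])/2$. Since $w$ is binomial, $\Pr[F=0]=\Omega(\min(1,d/\sqrt u))$, and this probability tends to $1/2$ if $d/\sqrt u\to\infty$. Here $d/\sqrt u\ge\sqrt{d/(5q)}=\Omega(\sqrt\omega)$.

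It remains to build an ANB. Order the attributes with $R$ last, and use equal class priors. As a multilinear polynomial in $y$, the function $F$ has $N\le(eu/d)^d\le(14q)^d\le m^{1/4}$ terms. Assign to each term $g$ its own chain of $L=\lceil2\log_2m\rceil$ nodes of $R$, leaving the last node of $R$ unassigned. There is room, since $NL<|R|$ for large $m$.

The parents of a chain node are the earlier nodes of its chain and the attributes in the at most $d$ blocks occurring in $g$. There are at most $k$ of them. If all earlier nodes of the chain equal $-1$, the node equals $+1$ with probability $\varepsilon e^{g}$ in class $+$ and with probability $\varepsilon$ in class $-$. Otherwise it is uniform in both classes.

The first node of the chain equal to $+1$ contributes exactly $g$ to the score. Each earlier node contributes $\ln((1-\varepsilon e^g)/(1-\varepsilon))$, which tends to $0$ with $\varepsilon$, and later nodes contribute $0$.

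The last node of $R$ has the rest of $R$ as parents. It makes $z$ equal to the class with probability $\sqrt e/(1+\sqrt e)$, and so contributes $z/2$. All other nodes are uniform and have no parents.

For small $\varepsilon$, the score is within $1/4$ of $F+z/2$ unless some chain is entirely $-1$. That happens on a fraction at most $N2^{-L}\le1/m$ of the cube, which is negligible compared with $\min(1,\sqrt\omega)=\Omega(m^{-1/8})$. Theorem 4 supplies the upper bound for the limit $3/4$. □

**Corollary 1** *Let $0\le k\le m-2$ and $m\to\infty$.*

*(a) If $k\le m^{1-\delta}$ for a fixed $\delta>0$, then $\mathrm{acc}(m,k)=1/2+\Theta_\delta(\sqrt{(k+1)/m})$.*

*(b) If $k=m^{1-o(1)}$ and $k=o(m)$, then $(\mathrm{acc}(m,k)-1/2)/\sqrt{(k+1)/m}\to\infty$.*

*(c) If $k=o(m/\ln m)$, then $\mathrm{acc}(m,k)\to1/2$. If $k\ln m/(m\ln\ln m)\to\infty$, then $\mathrm{acc}(m,k)\to3/4$.*

**Proof:** For (a), use Theorem 1 and Theorem 3(a) with $n=m$ and $\lambda=2/\delta$. In (b), both $q$ and $\ln m/\ln(2q)$ tend to infinity, so Theorem 5 applies. Part (c) follows from Theorem 3(b) and Theorem 5. □

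## 3. Conclusions

We have strengthened the XOR obstruction for Augmented Naive Bayes into a bound on accuracy of the right order. With $k\le m^{1-\delta}$ parents, the best advantage over guessing on the $m$-XOR has order $\sqrt{(k+1)/m}$, and among sublinear $k$ this range cannot be enlarged. Within it, a majority of block parities is optimal up to a constant factor.

Several questions remain. For $k=m^{1-o(1)}$, our upper and lower bounds differ by a factor $O(\sqrt{\ln(2m/k)})$. As a result, the number of parents needed for a small constant advantage is located only within a factor $\ln\ln m$. The constant in Theorem 3(a) grows very quickly with $\lambda$, whereas Theorem 5 forces only growth of order $\sqrt\lambda$. We also do not know the exact optimum for graphs with V-structures when $2\le k<m/3-1$.
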